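# Symmetric Single Index Learning Without a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for randomly initialized gradient descent on single-index models of high information exponent usually assume that a planted model produces the labels. Zweig and Bruna proved such a guarantee for DeepSets, using complex weights in order to obtain an orthogonality identity for power sums. We ask what their gradient flow does when the labels are arbitrary, and whether the complex weights affect the answer.

For any labels of unit second moment, we prove that the flow ends within $\epsilon$ of the *global* minimum with probability at least $e^{-C/\epsilon}$, whatever the width $M$ and the set size. This rate is sharp. With real weights, the sharp rate is $e^{-\Theta(\sqrt{M/\epsilon})}$. For bounded labels and a student of degree $s$, online SGD attains the complex rate with $O(M^{s-1})$ samples. As an application, we recover teachers under distributions for which the orthogonality identity fails, including sets of independent high-dimensional vectors.

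## 1 Introduction

Single-index models are among the few non-convex learning problems in which gradient descent can be followed from initialization to convergence. When the labels come from a teacher with one hidden direction, and the inputs are symmetric enough, the loss depends on a few summary statistics. The dynamics become low-dimensional, and their speed is set by the information exponent $s$ [3].

This description is fragile. In dimension $M$, the initial correlation between student and teacher is of order $M^{-s/2}$, so a small change in the labels or inputs can overwhelm it. The known robust algorithms for non-monotone links therefore begin with a spectral step [7, 8]. When there is no teacher at all, the summary statistics disappear and the loss can have many spurious minima.

Zweig and Bruna [1] extended single-index learning to the permutation invariant DeepSets architecture [2]. Their inputs are the eigenvalues of a Haar unitary matrix, whose power sums satisfy an exact analogue of Hermite orthogonality. Their weights are complex because this identity requires it, and they count both the complex setting and the fixed input law among their limitations. This suggests a question: *what does their gradient flow do when there is no teacher, and does it matter that the weights are complex?*

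We show that it matters a great deal. For arbitrary labels, the flow reaches the global optimum up to an error $\epsilon$ with a probability bounded below independently of the dimension. We determine the worst case of this probability up to constants in the exponent. It is $e^{-\Theta(1/\epsilon)}$ for complex weights and $e^{-\Theta(\sqrt{M/\epsilon})}$ for real weights. The proof uses no summary statistics and survives discretization, which gives a finite-sample theorem for SGD. It also needs no exact orthogonality, so it applies to other input laws and to sets of vectors, two directions left open in [1].

## 2 Setup

### 2.1 Notation

We write $\langle a,b\rangle=\sum_i a_i\overline{b_i}$, $a\cdot b=\sum_i a_ib_i$ and $\hat v=v/\|v\|$. Tensors carry the Frobenius norm. For a symmetric tensor $S$, we write $S[v]$ for the contraction of one index with $\bar v$, and $S[v^j]$ for $j$ such contractions. Thus $\|S[v]\|\le\|S\|\|v\|$.

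The degree $s\ge3$ is fixed. Constants $C,c>0$ depend only on $s$ and may change from line to line, while $C_0$ is an absolute constant.

### 2.2 Student Function and Labels

The input $x\in(S^1)^N$ is the spectrum of a Haar unitary matrix, and we call its law $V$. The label $y$ is any square-integrable complex random variable defined jointly with $x$. The student is the one in [1]:
$$F_w(x)=\frac{(w\cdot\Phi(x))^s}{\sqrt{s!}},\qquad \Phi_m(x)=\sum_{i=1}^N\sigma(a_mx_i),\qquad w\in\mathbb C^M .$$
The weights $a_m\in S^1$ are frozen, and $\sigma(z)=\sum_{k\ge1}c_kz^k$ is analytic near the closed unit disk.

In terms of the power sums $p_k(x)=k^{-1/2}\sum_ix_i^k$, we have $w\cdot\Phi=Aw\cdot p$, where $A_{km}=c_k\sqrt k\,a_m^k$. We assume that $A$ is injective; otherwise replace $M$ by its rank. Let $e_1,\dots,e_M$ be the orthonormal columns of $A(A^\dagger A)^{-1/2}$, and set
$$u=(A^\dagger A)^{1/2}w,\qquad q_m(x)=e_m\cdot p(x).$$
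Then $w\cdot\Phi=u\cdot q$ and $\|Aw\|=\|u\|$.

### 2.3 A Bessel Inequality

The Hermite-like identity of [1] restricts both degree and frequency. We need only the following standard inequality, which restricts neither.

**Proposition 2.1.** *Every tensor $S$ of order $j$ on $\mathbb C^M$ satisfies $\mathbb E_V|S\cdot q^{\otimes j}|^2\le j!\,\|S\|^2$. Equality holds if $S$ is symmetric and $\sigma$ is a polynomial of degree at most $N/j$.*

By duality, the symmetric tensor
$$T=\frac1{\sqrt{s!}}\,\mathbb E\big[y\,\bar q^{\otimes s}\big]$$
satisfies $\|T\|^2\le\mathbb E|y|^2$.

### 2.4 The Loss

Let $P(u)=\langle u^{\otimes s},T\rangle=\mathbb E[\bar yF_w]$. After a rescaling of the labels, the regularized correlation loss of [1] is
$$L(u)=-\operatorname{Re}P(u)+\tfrac12\|u\|^{2s}=\tfrac12\|u^{\otimes s}-T\|^2-\tfrac12\|T\|^2 .$$
Its minimum is $-\lambda^2/2$, where $\lambda=\max_{\|\theta\|\le1}\operatorname{Re}P(\theta)$. Proposition 2.1 bounds the risk:
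$$\mathbb E|y-F_w|^2\le\mathbb E|y|^2+2L(u).$$

If $\sigma$ is a polynomial of degree at most $N/s$, this is an equality. In that case every symmetric tensor $T$ arises, from the labels $y=T\cdot q^{\otimes s}/\sqrt{s!}$, and $\mathbb E|y|^2=\|T\|^2$. Minimizing $L$ without a teacher is therefore the general problem of best symmetric rank-one approximation.

## 3 Related Work

### 3.1 Single Index Learning

For a planted Gaussian model in dimension $d$, online SGD needs about $d^{s-1}$ samples [3], and smoothing the loss lowers this to $d^{s/2}$ [4]. Bruna, Pillaud-Vivien and Zweig [5] treat spherically symmetric inputs, and approximately symmetric ones when $s\le2$. We borrow from [3, 5] the device of conditioning on an initial overlap that is a large multiple of $d^{-1/2}$. Gegenbauer students appear in [5, 6], and symmetry-aware architectures in [1, 9]. All these works assume a planted model.

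The closest result for arbitrary labels is due to Wang, Zarifis, Diakonikolas and Diakonikolas [7]. For a known link they reach error $O(\mathrm{OPT})+\epsilon$ with $\tilde O(d^{\lceil s/2\rceil}+d/\epsilon)$ samples, initializing by tensor unfolding. Das, Chatterjee and Batra [8] handle corrupted samples for links of generative exponent at most two, also from a spectral start. Compared with [7], we use more samples and treat only a homogeneous student. In return we reach $\mathrm{OPT}+\epsilon$ at every noise level, by gradient steps from a random point.

### 3.2 Tensor Optimization and Complex Weights

Best rank-one approximation of real tensors is NP-hard [10]. Additive error $\epsilon\|T\|$ can be achieved in polynomial time for fixed $\epsilon$, by algorithms that enumerate candidates [11, 12]. Our contribution is that unmodified gradient descent achieves it, together with its sharp success rate. Robustness guarantees for the power method concern small perturbations of orthogonally decomposable tensors [13].

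Liu [14] showed that complex weights remove spurious minima from networks with quadratic activation. In our setting spurious minima remain, and what changes is the measure of the good basin. The use of random complex phases to cancel unwanted terms of a polynomial is familiar from decoupling arguments [15].

## 4 Global Optimization with Gradient Methods

### 4.1 The Dynamics

Put $G(u)=T[u^{s-1}]$, so that the real gradient of $\operatorname{Re}P$ is $sG$. The preconditioned flow $\dot w=-\frac1s(A^\dagger A)^{-1}\nabla_wL$ of [1] becomes
$$\dot u=G(u)-\|u\|^{2s-2}u .\tag{1}$$
We draw $u_0$ uniformly from the unit sphere. For a unit vector $\theta$, write $\varphi(\theta)=\operatorname{Re}P(\theta)=\operatorname{Re}\langle\theta,G(\theta)\rangle$.

Set $\theta=\hat u$ and $b=\|u\|^s$, and change time by $d\tau=\|u\|^{s-2}dt$. The tangential and radial parts of (1) are then
$$\frac{d\theta}{d\tau}=G(\theta)-\varphi\,\theta,\qquad \frac{db}{d\tau}=sb(\varphi-b),\tag{2}$$
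and
$$L=-\tfrac12\varphi^2+\tfrac12(b-\varphi)^2\ \ge\ -\tfrac12\max(\varphi,0)^2 .\tag{3}$$
The first equation in (2) is gradient ascent on the sphere, so $\varphi$ is nondecreasing. The *free flow* $dv/dr=G(v)$ has the same direction $\hat v=\theta$, under the time change $d\tau=\|v\|^{s-2}dr$.

### 4.2 Learning Arbitrary Labels

**Theorem 4.1.** *Let $T$ be any symmetric tensor with $\|T\|\le1$, as holds when $\mathbb E|y|^2\le1$. Let $0<\epsilon\le1$. With probability at least $\exp(-C_0s^3/\epsilon)$, the flow (1) satisfies*
$$L(u_t)\le\min L+\epsilon\qquad\text{for all }t\ge C\,(M/\epsilon^2)^{(s-1)(s-2)/s}.$$

The number of restarts needed to find a near-global minimum is thus independent of $M$, $N$ and $\sigma$. For comparison, the time bound of [1] in the planted case is of order $M^{2s}$ when the initial overlap is $M^{-1/2}$.

The proof is in Appendix B. Let $h$ be a global maximizer of $\varphi$, and start the free flow at $Rh+g$ with $g$ Gaussian. This shift costs a factor $e^{-R^2}$ in probability. The vector $g$ has length about $\sqrt M$, but it enters the dynamics only through the contractions $T[g^j]$. For a complex Gaussian these have mean square $j!\,\|T\|^2$ in every dimension. Hence $v-g$ follows a slightly perturbed gradient ascent that starts at the global maximizer, and the perturbation fades as $v-g$ grows.

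### 4.3 Sharpness and the Role of the Field

The flow (1) also makes sense on $\mathbb R^M$ for real $T$. There it is the square-loss gradient flow for Gaussian inputs and the Hermite student $\|u\|^s\mathrm{He}_s(\hat u\cdot x)/\sqrt{s!}$. For $\mathbb K\in\{\mathbb R,\mathbb C\}$, define the worst-case success probability
$$\pi_{\mathbb K}(M,\epsilon)=\inf_{\|T\|\le1}\ \mathbb P\Big(\lim_{t\to\infty}L(u_t)\le\min L+\epsilon\Big),$$
where the tensor, the initialization and the minimum are all taken over $\mathbb K$.

**Theorem 4.2.** *For every $s\ge3$ there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $M\ge1/\epsilon$,*
$$e^{-C/\epsilon}\le\pi_{\mathbb C}(M,\epsilon)\le e^{-c/\epsilon},\qquad e^{-C\sqrt{M/\epsilon}}\le\pi_{\mathbb R}(M,\epsilon)\le e^{-c\sqrt{M/\epsilon}} .$$
*Moreover, Theorem 4.1 holds over $\mathbb R$ for every traceless $T$.*

The last statement locates the difference between the two fields. A real Gaussian has $\mathbb E[gg^\top]=I$, so it is sensitive to the partial traces of $T$, which can be as large as $\sqrt M$. A complex Gaussian has $\mathbb E[gg^\top]=0$.

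### 4.4 Online SGD

Start from a standard complex Gaussian $v_0\in\mathbb C^M$. Using independent samples $(x^{(k)},y_k)$, run SGD on the correlation term:
$$v_{k+1}=v_k+\frac1n\widehat G_k(v_k),\qquad \widehat G_k(v)=\frac{y_k}{\sqrt{s!}}\;\overline{\big(v\cdot q(x^{(k)})\big)^{s-1}q(x^{(k)})}.$$
Stop at the first index $k_*$ at which $\|v_k\|\ge48s\sqrt M/\epsilon$ or $k=n$.

**Theorem 4.3.** *Suppose that $|y|\le1$, $0<\epsilon\le1$ and $n\ge CM^{s-1}\epsilon^{1-2s}$. With probability at least $\exp(-C_0s^3/\epsilon)$,*
$$\min_{\rho\ge0}L(\rho\,\hat v_{k_*})\le\min L+\epsilon .$$

Only a scalar output weight remains to be fitted. The exponent $s-1$ is the one known for online SGD when a teacher is present [3].

### 4.5 Recovering a Teacher Without Exact Orthogonality

Consider a teacher $F^*=f(h^*\cdot p)$, where $\|h^*\|=1$ and
$$f(z)=\sum_{j=1}^J\frac{\alpha_j}{\sqrt{j!}}z^j,\qquad \sum_j|\alpha_j|^2\le\frac14,\qquad J\ge s .$$
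For any input law, let $T_\infty=\mathbb E[y\,\bar p^{\otimes s}]/\sqrt{s!}$, and let $\Pi_A$ be the projection onto the range of $A$. Define
$$\nu=\|T_\infty-\alpha_s(h^*)^{\otimes s}\|,\qquad \lambda_0=|\alpha_s|\,\|\Pi_Ah^*\|^s .$$
The assumptions of [1] give $\nu=0$. A small constant is enough.

**Corollary 4.4.** *Suppose that $\lambda_0>0$ and $\nu\le\lambda_0/4$. With probability at least $\exp(-8C_0s^3/\lambda_0^2)$, every limit point of $Aw_t/\|Aw_t\|$ lies within distance $2\nu/\lambda_0$ of the line $\mathbb C\,\Pi_Ah^*$.*

*Proof.* Identify $\mathbb C^M$ with the range of $A$. Then $T=\alpha_s(\Pi_Ah^*)^{\otimes s}+E$ with $\|E\|\le\nu$, so $\|T\|\le1$ and $\lambda\ge3\lambda_0/4$. Apply Theorem 4.1 with $\epsilon=\lambda_0^2/8$. On its event, every limit point $u$ is a critical point with $L(u)\le-\lambda_0^2/8$. Such a point satisfies $G(\hat u)=b\hat u$ and $L=-b^2/2$, so $b\ge\lambda_0/2$. The component of $G(\hat u)$ orthogonal to $\Pi_Ah^*$ comes from $E$, and has norm at most $\nu$. ∎

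**Proposition 4.5.** *The following bounds hold.*

1. *(Any teacher direction, any noise.) If $x\sim V$, then $\nu\le\|y-F^*\|_{L^2}+\big(J\sum_{k>N/J}|h_k^*|^2\big)^{1/2}$.*
2. *(Circular $\beta$-ensembles.) Let $x$ have density proportional to $\prod_{i<j}|x_i-x_j|^\beta$, and normalize $p_k=\sqrt{\beta/(2k)}\sum_ix_i^k$. If $y=F^*$ and $h^*$ is supported on the first $K\le N/(2J)$ coordinates, then $\nu\le C_\beta JK/N$.*
3. *(Sets of independent vectors.) Let $x_1,\dots,x_N$ be independent and uniform on $(S^1)^D$. Use the features $p_\gamma=N^{-1/2}\sum_ix_i^\gamma$, indexed by nonzero $\gamma\in\mathbb N^D$. Suppose that $y=F^*$, that $h^*$ is supported on $|\gamma|\le K$, and that $N\ge\Lambda:=\min\{2^{JK},(JK+1)^D\}$. Then $\nu\le C_J\sqrt{\Lambda/N}$.*

In the third case the student has $\Phi_m(x)=\sum_i\sigma(a_m\cdot x_i)$ with $\sigma$ a polynomial, which again gives $w\cdot\Phi=Aw\cdot p$. The set size required by Corollary 4.4 then stays bounded as $D\to\infty$, although the feature space has dimension of order $D^K$.

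## 5 Discussion

### 5.1 Extensions

Theorem 4.1 applies to any homogeneous holomorphic polynomial $P$ of the parameters, with the normalization $\|T\|^2=\mathbb E|P(g)|^2/s!$. It therefore covers deep bias-free networks with monomial activations and all layers trained, under the same kind of regularized correlation loss.

The traceless case gives a remedy in the usual real setting. For spherical inputs, the correlation of arbitrary labels with a Gegenbauer student is a spherical harmonic, so its tensor is traceless.

The initialization in [1] is isotropic in $w$, while ours is isotropic in $u$. Theirs corresponds to a Gaussian of covariance $\Sigma=A^\dagger A/\|A\|_{\rm op}^2\preceq I$. The moment bounds in Lemma F.1 still hold, so Theorem 4.1 remains true with the exponent multiplied by $\langle\Sigma^{-1}h,h\rangle$, where $h$ maximizes $\varphi$.

### 5.2 Limitations

Our constants are large. In the exactly planted setting, the success probability of about $1/3$ in [1] is much better than ours. We compete only with students of one fixed degree. The upper bounds in Theorem 4.2 concern gradient flow, and say nothing about other algorithms.

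## 6 Conclusion

Complex weights were introduced into symmetric single index learning to make the loss computable. They also make it globally optimizable, to any fixed accuracy, with a number of restarts that does not grow with the dimension. This needs neither a teacher nor an exact orthogonality identity, and it fails for the corresponding real flow.

## References

[1] A. Zweig, J. Bruna. Symmetric single index learning. arXiv:2310.02117, 2023.

[2] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep sets. NeurIPS, 2017.

[3] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 22, 2021.

[4] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633, 2023.

[5] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804, 2023.

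[6] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.

[7] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. arXiv:2411.05708, 2024.

[8] S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes. arXiv:2605.29497, 2026.

[9] J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420, 2026.

[10] C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. J. ACM 60, 2013.

[11] W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.

[12] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.

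[13] Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. arXiv:1606.06237, 2016.

[14] X. Liu. Neural networks with complex-valued weights have no spurious local minima. arXiv:2103.07287, 2021.

[15] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. FOCS, 2017.

[16] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

[17] T. Jiang, S. Matsumoto. Moments of traces of circular beta-ensembles. Ann. Probab. 43, 2015.

[18] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.

## Appendix A. Proof of Proposition 2.1

Give the polynomials in the formal variables $p_1,p_2,\dots$ the Hall inner product $\langle\cdot,\cdot\rangle_\infty$. In it, the monomials $\prod_kp_k^{m_k}$ are orthogonal with squared norms $\prod_km_k!$. Hence $\|S\cdot p^{\otimes j}\|_\infty^2=j!\,\|S\|^2$ for every symmetric, finitely supported $S$.

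The Schur functions are an orthonormal basis for this inner product [16, I.4]. In $N$ variables, those with more than $N$ rows vanish. The others are irreducible characters of $U(N)$, and are orthonormal under $V$. Therefore
$$\langle Q,Q'\rangle_V=\langle\Pi Q,Q'\rangle_\infty ,\tag{4}$$
where $\Pi$ is an orthogonal projection fixing every symmetric function of degree at most $N$.

Symmetrizing a tensor does not increase its norm, so this proves both statements when the $e_m$ are finitely supported. In general, truncate the $e_m$ to their first $K$ coordinates. Truncation is a contraction, and the truncated features converge uniformly to $q$ as $K\to\infty$. ∎

## Appendix B. Proof of Theorem 4.1

We use the notation and lemmas of Appendix F. Since $L(u_t)$ is nonincreasing, it is enough to find one time at which the bound holds.

**Case $\lambda^2\le\epsilon$.** Here $\min L\ge-\epsilon/2$, so it suffices to reach $L\le\epsilon/2$. Until that happens, (2) gives
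$$\frac{db}{d\tau}=-s\Big(L+\frac{b^2}2\Big)\le-\frac{s\epsilon}2 .$$
Since $dt=b^{-(s-2)/s}d\tau$, the elapsed time is at most $\frac2{s\epsilon}\int_0^1b^{2/s-1}db=1/\epsilon$. This holds for every initialization.

**Case $\lambda^2>\epsilon$.** Choose a unit vector $h$ with $P(h)=\lambda$. Write $u_0=\hat v_0$ with $v_0$ standard Gaussian. By Lemma F.1, with the required probability we have $v_0=Rh+g$ for some $g\in\Omega$. We work on this event.

*The direction.* Let $v(r)$ be the free flow from $v_0$. Then $z=v-g$ satisfies the hypotheses of Lemma F.2 with $g_r=g$. The flow therefore cannot exist on all of $[0,1]$, and there is a first time $r_1<1$ at which $\|v\|\ge H\sqrt M$. The corresponding spherical time is
$$\tau_1=\int_0^{r_1}\|v\|^{s-2}dr\le(H\sqrt M)^{s-2}.$$
By Lemma F.2 and monotonicity, $\varphi^2\ge\lambda^2-\epsilon/2$ for all $\tau\ge\tau_1$.

*The norm.* The binomial expansion gives $\operatorname{Re}P(v_0)\ge R^s(\lambda-\Delta(g))>0$. So $0<\varphi\le1$ along the whole trajectory. By (2), $b\le1$ and $\frac d{d\tau}(1/b)=s(1-\varphi/b)\le s$. Thus
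$$\frac1{1+s\tau}\le b\le1 .$$

Let $\tau_2=2(H\sqrt M)^{s-2}$, and suppose that $|b-\varphi|>\sqrt\epsilon$ throughout $[\tau_1,\tau_2]$. Then $\log b$ is monotone there, with speed at least $s\sqrt\epsilon$. It follows that
$$\tfrac12s\sqrt\epsilon\,\tau_2\le\log(1+s\tau_2)\le\sqrt{s\tau_2}.$$
This says $s\epsilon\tau_2\le4$, which contradicts $\tau_2\ge2H=96s/\epsilon$.

So $|b-\varphi|\le\sqrt\epsilon$ at some $\tau\in[\tau_1,\tau_2]$. At that moment (3) gives $L\le-\lambda^2/2+3\epsilon/4$. The original time is at most
$$\int_0^{\tau_2}b^{-(s-2)/s}d\tau\le\tau_2(1+s\tau_2)^{(s-2)/s}\le C(M/\epsilon^2)^{(s-1)(s-2)/s}.\qquad∎$$

## Appendix C. Proof of Theorem 4.2

### C.1 Lower Bounds

The complex lower bound is Theorem 4.1. Appendix B and Lemma F.2 apply unchanged over $\mathbb R$, so only Lemma F.1 must be redone.

For a real Gaussian $g$, Wick's formula writes $\mathbb E\|T[g^j]\|^2$ as a sum over pairings of $2j$ copies of $g$. A pairing with $i$ pairs inside each of the two copies of $T$ contributes $\|\operatorname{tr}^iT\|^2\le M^i\|T\|^2$. If $T$ is traceless, only the $j!$ pairings with $i=0$ contribute. The proof of Lemma F.1 then goes through, with the better shift factor $e^{-R^2/2}$.

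For general $T$, take $R^2=C_1\sqrt{M/\epsilon}$ with $C_1=C_1(s)$ large. Since $M\ge1/\epsilon$, we have $R\ge16s/\eta$ and
$$\mathbb E\Delta(g)\le C\sum_{j=1}^s\frac{M^{\lfloor j/2\rfloor/2}}{R^j}\le C\Big(\frac1R+\frac{\sqrt M}{R^2}\Big)\le C\sqrt{\epsilon/C_1}\le\frac\eta8 .$$
As in Lemma F.1, the success probability is at least $\frac12e^{-R^2/2}$.

### C.2 Upper Bound for Real Weights

Let $a=1/(4\sqrt{M\epsilon})\le1/4$ and
$$P(u)=2\sqrt\epsilon\,\Big(u_1^s-a\,u_1^{s-2}\sum_{i\ge2}u_i^2\Big).$$
The squared norm of a symmetric tensor is at most the sum of the squared coefficients of its polynomial. Hence $\|T\|^2\le4\epsilon(1+a^2M)\le1$ for $\epsilon\le1/8$. Also $\min L\le-2\epsilon$.

On the sphere, $\varphi=2\sqrt\epsilon\,m^{s-2}((1+a)m^2-a)$ depends only on $m=\theta_1$, and $dm/d\tau=\frac1s(1-m^2)\,d\varphi/dm$. This equation has fixed points $\pm m_c$, where
$$m_c^2=\frac{(s-2)a}{s(1+a)}\ge\frac a4 .$$
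The interval $[-m_c,m_c]$ is therefore invariant. On it $|\varphi|\le2a\sqrt\epsilon\le\sqrt\epsilon/2$, so $L\ge-\epsilon/8$ by (3).

Success thus requires $|m|>m_c$ at initialization. By the standard spherical cap bound, this has probability at most $2e^{-Mm_c^2/2}\le2e^{-\sqrt{M/\epsilon}/32}$.

### C.3 Upper Bound for Complex Weights

We construct a suboptimal invariant hyperplane such that all but an exponentially small fraction of the trajectories remain near it. Take variables $\chi,z\in\mathbb C$, $\omega\in\mathbb C^2$, $a\in\mathbb C^d$ and $B\in\mathbb C^{2\times d}$, with $d\ge3$. Define
$$P=\chi^{s-3}\Big(\omega^\top\Gamma Ba+\tfrac12\ell(\omega)z^2\Big),\qquad \Gamma=\operatorname{diag}\big(1,\tfrac9{10}\big),\qquad \ell(\omega)=\tfrac45(\omega_1+\omega_2),$$
where $\chi^0=1$. Its tensor has squared norm at most $3d$, and $G=\frac1s\overline{\partial P}$.

Let $\mu$ be the maximum of $\frac12t_1^{s-3}t_2t_3^2$ on the unit sphere of $\mathbb R^3$. Setting $a=B=0$ gives the first bound below. The inequality $\|B\|\|a\|\le\frac12(\|B\|^2+\|a\|^2)$ gives the second:
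$$\lambda^2\ge1.28\,\mu^2,\qquad \varphi\le\mu+|z|^2 .\tag{5}$$

**Claim.** *There is $\delta=\delta(s)>0$ with the following property. If a unit initial point has $\|a\|^2\ge1/4$ and $\|\omega\|,|z|\le\delta$, then $\varphi\le1.1\,\mu$ along its whole trajectory.*

*Step 1: reduction to $d=3$.* The vector $G_a$ lies in the column span of $B^\dagger$, and the columns of $G_B^\dagger$ are multiples of $a$. So $a$ and the columns of $B^\dagger$ stay in their initial span, which has dimension at most three. Unitary changes $(a,B)\mapsto(Ua,BU^\dagger)$ preserve $P$. We may therefore take $d=3$, and all constants below depend only on $s$.

*Step 2: $a$ stays large.* Run the free flow $v$ from the initial point. By Euler's identity, the three quantities
$$Q=\|a\|^2+\tfrac12|z|^2,\qquad\|\omega\|^2,\qquad\|v\|^2/s$$
all have derivative $\frac2s\operatorname{Re}P$. Hence $Q\ge\frac14-\delta^2\ge\frac15$, and $\|v\|^2\le1+sQ\le(s+5)Q$. After normalizing to the sphere, we get $\|a\|^2\ge1/(s+6)$ whenever $|z|$ is below a small constant.

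*Step 3: growth of $z$ is controlled by speed.* On the sphere, put
$$\xi=\|G(\theta)-\varphi\theta\|,\qquad \psi=\tfrac1s|\chi|^{s-3}|\ell(\omega)|-\varphi .$$
By (2), $d|z|/d\tau\le\psi|z|$. We show that there are $\gamma,C>0$ such that
$$\psi\le C\xi\quad\text{whenever}\quad|z|\le\gamma,\quad\varphi\ge-\gamma,\quad\|a\|^2\ge\tfrac1{s+6}.\tag{6}$$

Suppose not. Then there are unit vectors $\theta_k$ that satisfy the three conditions with $\gamma=1/k$ and have $\psi_k>k\xi_k$. Since $\|G_B\|=\frac1s|\chi|^{s-3}\|\Gamma\omega\|\|a\|$, we have
$$\psi_k\le C\|G(\theta_k)\|+|\varphi_k|\le C(|\varphi_k|+\xi_k).$$
Thus $\varphi_k\neq0$ for large $k$, and $\xi_k/|\varphi_k|\to0$.

If $P$ is homogeneous of degree $j$ in a block $\zeta$ of variables, Euler's identity gives
$$|\varphi|\,\big|\,j/s-\|\zeta\|^2\big|=|\operatorname{Re}\langle\zeta,G_\zeta-\varphi\zeta\rangle|\le\xi .$$
A limit point $\theta$ of the sequence therefore has $\|\omega\|^2=1/s$ and $|\chi|^2=(s-3)/s$. It also has $z=0$, $a\ne0$, $G(\theta)=\varphi\theta$, $\varphi\ge0$ and $\psi\ge0$. Since $G_B\ne0$, in fact $\varphi>0$.

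On $z=0$ the polynomial is linear in $a$, so $\|a\|^2=1/s$ as well. The $B$ and $\omega$ components of $G=\varphi\theta$ read
$$s\varphi B=\bar\chi^{s-3}\,\Gamma\bar\omega\,\bar a^\top,\qquad s\varphi\,\omega=\bar\chi^{s-3}\,\Gamma\,\overline{Ba}.$$
Eliminating $B$ gives $s^2\varphi^2\omega=|\chi|^{2s-6}\|a\|^2\Gamma^2\omega$. So $\omega$ is supported on one coordinate $i$, and $s\varphi=|\chi|^{s-3}\|\omega\|\Gamma_{ii}$. Then
$$s\psi=|\chi|^{s-3}\|\omega\|\big(\tfrac45-\Gamma_{ii}\big)<0,$$
a contradiction. This proves (6).

*Step 4: bounded length.* The gradient trajectories of a bounded $C^1$ semialgebraic function on a bounded open set have uniformly bounded length [18, Theorem 2]. Apply this to $\operatorname{Re}P(v)/\|v\|^s$ on $\{\frac12<\|v\|<2\}$. We get $\int_0^\infty\xi\,d\tau\le C'$ for every spherical trajectory, where $C'=C'(s)$.

Decrease $\gamma$ so that Step 2 applies when $|z|\le\gamma$, and so that $\gamma^2\le\mu/10$. Choose $\delta\le\frac12\gamma e^{-CC'}$. Initially $|\varphi|\le2\delta\le\gamma$, so $\varphi\ge-\gamma$ at all times. As long as $|z|\le\gamma$, (6) and Grönwall's inequality give $|z|\le\delta e^{CC'}\le\gamma/2$. Hence $|z|$ never reaches $\gamma$, and (5) proves the claim.

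*Conclusion.* Take $d=\lfloor\mu^2/(100\epsilon)\rfloor$. For small $\epsilon$ we have $d\ge3$ and $3d+4\le M$. Divide $P$ by $\sqrt{3d}$, so that $\|T\|\le1$. This changes only the speed of the free flow. The unused coordinates are constant under the free flow, and including them can only reduce $\max(\varphi,0)$.

The initial direction in the $3d+4$ active coordinates is uniform. By $\chi^2$ tail bounds, it satisfies the hypotheses of the claim with probability at least $1-Ce^{-cd}$. On that event, (3) and (5) give
$$L(u_t)-\min L\ge\frac{(1.28-1.21)\mu^2}{6d}>\epsilon\qquad\text{for all }t .$$
Taking $\epsilon_0$ small absorbs the prefactors in all four bounds. ∎

## Appendix D. Proof of Theorem 4.3

If $\lambda^2\le\epsilon$, the choice $\rho=0$ suffices. Otherwise take $h$ as in Appendix B, and use Lemma F.1 to condition on $v_0=Rh+g$ with $g\in\Omega$. We show that the conditional success probability is at least $1/2$.

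Let $\kappa^2=(H^2M)^{s-1}/n$. The assumption on $n$ makes $\kappa/\eta$ as small a constant as we wish. Since $\mathbb E\widehat G_k(v)=G(v)$, the vectors
$$\xi_k=\tfrac1n\big(\widehat G_k(v_k)-G(v_k)\big)\mathbf 1_{k<k_*}$$
are martingale differences. Put $W_k=\sum_{i<k}\xi_i$. The vector $W_k$ may have length of order $\sqrt M$, but we will see that its contractions are small.

**One step.** Let $1\le i\le s$, and let $S$ be a symmetric tensor of order at least $i$. Each entry of $S[\widehat G_k(v)^i]$ is a bounded scalar times $(v\cdot q)^{(s-1)i}\,(S'\cdot q^{\otimes i})$, where $S'$ is the corresponding slice of $S$. Apply Proposition 2.1 at order $si$ and sum over slices:
$$\mathbb E\|S[\widehat G_k(v)^i]\|^2\le C\|v\|^{2(s-1)i}\|S\|^2 .$$
Now expand $\xi_k^{\otimes i}$ binomially. Using $\|G(v)\|\le\|v\|^{s-1}$, and $\|v_k\|<H\sqrt M$ for $k<k_*$, we obtain
$$\mathbb E\big[\|S[\xi_k^i]\|^2\,\big|\,\text{past}\big]\le C(\kappa^2/n)^i\|S\|^2 .\tag{7}$$

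**All steps.** For $j$ at most $s$ and at most the order of $S$, let $m_j$ be the $L^2$ norm of $\max_{k\le n}\|S[W_k^j]\|$. Thus $m_0=\|S\|$. We have
$$S[W_{k+1}^j]-S[W_k^j]=\sum_{i=1}^j\binom ji\,S[W_k^{j-i}][\xi_k^i].$$
The terms with $i=1$ are martingale differences. By (7) and Doob's inequality, they contribute at most $C\kappa\,m_{j-1}$ to $m_j$. For $i\ge2$, the triangle inequality bounds the contribution by $Cn(\kappa^2/n)^{i/2}m_{j-i}\le C\kappa\,m_{j-i}$. By induction,
$$m_j\le C\kappa\|S\|\qquad(j\ge1).\tag{8}$$
Taking $S$ to be the identity matrix gives $\mathbb E\max_k\|W_k\|\le C\kappa\sqrt M$.

**Reduction to Lemma F.2.** Let $z_k=v_k-g-W_k$. Then $z_0=Rh$, and $z_{k+1}=z_k+G(v_k)/n$ for $k<k_*$. Interpolate linearly, with $z(k/n)=z_k$. On $[k/n,(k+1)/n)$ we then have
$$z'=G(z+g_r),\qquad g_r=g+W_k+(z_k-z(r)),\qquad \|z_k-z(r)\|\le\kappa .$$

Expand $T[g_r^j]$ in these three summands. Since $\Delta(g)\le1$, we have $\|T[g^i]\|\le R^i$. Applying (8) with $S=T[g^i]$ gives
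$$\sup_r\Delta(g_r)\le\Delta(g)+Z,\qquad Z\ge0,\qquad \mathbb EZ\le C\kappa .$$
By Markov's inequality, with probability at least $1/2$ we have both $Z\le\eta/2$ and $\max_k\|W_k\|\le\sqrt M$.

On this event Lemma F.2 applies with $r_1=k_*/n$. It shows that $k_*<n$, so $\|v_{k_*}\|\ge H\sqrt M$. Since $\|v_{k_*}-z_{k_*}\|\le3\sqrt M$, it also gives
$$\min_{\rho\ge0}L(\rho\,\hat v_{k_*})=-\tfrac12\varphi(\hat v_{k_*})^2\le\min L+\epsilon/4 .\qquad∎$$

## Appendix E. Proof of Proposition 4.5

For symmetric $S$, let $Q_S=S\cdot p^{\otimes s}/\sqrt{s!}$. Then
$$\langle T_\infty,S\rangle=\mathbb E[y\,\overline{Q_S}],\qquad\|Q_S\|_\infty=\|S\|,\qquad\langle F^*,Q_S\rangle_\infty=\alpha_s\langle(h^*)^{\otimes s},S\rangle .$$

**Part 1.** Equation (4) extends to the completion in the Hall norm, which also defines $F^*$ for every $h^*\in\ell^2$. It gives
$$\nu\le\|y-F^*\|_{L^2}+\|(I-\Pi)F^*\|_\infty .$$
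Let $h'$ be the restriction of $h^*$ to $k\le N/J$. Then $\Pi$ fixes $f(h'\cdot p)$, so
$$\|(I-\Pi)F^*\|_\infty^2\le\|F^*-f(h'\cdot p)\|_\infty^2=\sum_j|\alpha_j|^2(1-\|h'\|^{2j})\le J\,(1-\|h'\|^2).$$

**Part 2.** Define $\langle\cdot,\cdot\rangle_\infty$ using the rescaled $p_k$, and put $\alpha=2/\beta$. The Jack functions with parameter $\alpha$ form an orthogonal basis. By [17, (4.3) and Lemma 4.2], equation (4) holds for the $\beta$-ensemble with an operator $\Pi$ that is diagonal in this basis. For a partition $\mu$ with at most $N$ rows, its eigenvalue is
$$\prod_{(i,j)\in\mu}\Big(1+\frac{1-\alpha}{N+j\alpha-i}\Big).$$
Only partitions with $|\mu|\le JK\le N/2$ occur in $F^*$. For these, each factor is within $2|1-\alpha|/N$ of $1$, so the product is within $C_\beta JK/N$ of $1$. Hence $\nu\le\|(I-\Pi)F^*\|_\infty\le C_\beta JK/N$.

**Part 3.** Write $h^*\cdot p=N^{-1/2}\sum_i\phi(x_i)$, where $\phi(x)=\sum_\gamma h^*_\gamma x^\gamma$. Expand $\mathbb E[(h^*\cdot p)^j\,\overline{p_{\gamma_1}\cdots p_{\gamma_s}}]$ according to which of the $j+s$ factors use the same point. A set partition with $k$ blocks has weight
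$$N(N-1)\cdots(N-k+1)\,N^{-(j+s)/2},$$
and its expectation factors over the blocks.

A block with $a$ copies of $\phi$ and $b$ conjugated monomials contributes the tensor of Fourier coefficients $\widehat{\phi^a}(\gamma_1+\dots+\gamma_b)$. This vanishes unless $a,b\ge1$.

A multi-index $\gamma$ with $|\gamma|\le JK$ has $\prod_i(\gamma_i+1)\le\Lambda$. It therefore has at most $\Lambda^{b-1}$ ordered decompositions into $b$ parts. By Cauchy–Schwarz, the same count gives $\|\phi^a\|_{L^2}^2\le\Lambda^{a-1}$. So the tensor of a block has squared norm at most $\Lambda^{a+b-2}$, and the whole partition contributes a tensor of norm at most $(\Lambda/N)^{(j+s-2k)/2}$.

This is at most $\sqrt{\Lambda/N}$ unless $j=s=k$. The $s!$ surviving partitions of that kind contribute $\alpha_s(1+O(s^2/N))(h^*)^{\otimes s}$ to $T_\infty$. The number of other partitions is bounded in terms of $J$. ∎

## Appendix F. Auxiliary Lemmas

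Fix $\|T\|\le1$ and $0<\epsilon\le1$. Set $\eta=\sqrt{\epsilon/(16s)}$ and $H=48s/\epsilon$. We take $R=16s/\eta$, except in Appendix C.1, where $R$ may be larger. Define
$$\Delta(g)=\sum_{j=1}^s\binom sjR^{-j}\|T[g^j]\|,\qquad \Omega=\big\{g:\ \Delta(g)\le\eta/2,\ \|g\|\le2\sqrt M\big\}.$$

### F.1 Initialization

**Lemma F.1.** *If $v_0$ is a standard complex Gaussian and $\|h\|=1$, then $\mathbb P(v_0\in Rh+\Omega)\ge\frac12\exp(-4096s^3/\epsilon)$.*

*Proof.* For a standard complex Gaussian $g$, the operator $\mathbb E[g^{\otimes j}(g^{\otimes j})^\dagger]$ is $j!$ times the projection onto symmetric tensors. Hence $\mathbb E\|T[g^j]\|^2=j!\,\|T\|^2$, and
$$\mathbb E\Delta(g)\le\sum_{j\ge1}(s/R)^j\le2s/R=\eta/8 .$$
Also $\mathbb E\|g\|^2=M$. Two applications of Markov's inequality give $\mathbb P(g\in\Omega)\ge1/2$.

Since $\Omega=-\Omega$, the standard Gaussian shift argument gives
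$$\mathbb P(v_0\in Rh+\Omega)=e^{-R^2}\,\mathbb E\big[\mathbf 1_\Omega(g)\cosh(2R\operatorname{Re}\langle g,h\rangle)\big]\ge\tfrac12e^{-R^2}.$$
Finally, $R^2=4096s^3/\epsilon$. ∎

### F.2 Perturbed Ascent from the Maximizer

**Lemma F.2.** *Suppose that $\lambda^2>\epsilon$, $R\ge16s/\eta$, and $h$ is a unit vector with $P(h)=\lambda$. Let $z$ be continuous and piecewise $C^1$ on $[0,r_1]$, with*
$$z(0)=Rh,\qquad z'=G(z+g_r),\qquad \Delta(g_r)\le\eta .$$
*Then $r_1<1$. Moreover, every $v$ with $\|v\|\ge H\sqrt M$ and $\|v-z(r_1)\|\le3\sqrt M$ satisfies $\varphi(\hat v)>0$ and $\varphi(\hat v)^2\ge\lambda^2-\epsilon/2$.*

*Proof.* Write $\rho=\|z\|$ and $\varphi=\varphi(\hat z)$. While $\rho\ge R$, the binomial expansion of $G(z+g_r)$ gives
$$z'=\rho^{s-1}\big(G(\hat z)+e\big),\qquad \|e\|\le\sum_{j=1}^{s-1}\binom{s-1}j\rho^{-j}\|T[g_r^j]\|\le\frac{\eta R}\rho .$$
Note that $\eta\le\lambda/4$. So while also $\varphi\ge\lambda/2$, we have
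$$\rho'\ge\rho^{s-1}(\varphi-\eta)\ge\tfrac\lambda4\rho^{s-1},\tag{9}$$
which preserves $\rho\ge R$.

Let $X=G(\hat z)-\varphi\hat z$ be the tangential part of $G(\hat z)$. Completing the square and using (9),
$$\varphi'=s\rho^{s-2}\big(\|X\|^2+\operatorname{Re}\langle e,X\rangle\big)\ge-\frac s4\rho^{s-2}\|e\|^2\ge-\frac{s\eta^2R^2}\lambda\,\frac{\rho'}{\rho^3}.$$
Integrating from $\rho=R$ yields
$$\varphi\ge\lambda-\frac{s\eta^2}{2\lambda}=\lambda-\frac\epsilon{32\lambda}>\frac\lambda2 .$$
By continuity, these estimates hold on all of $[0,r_1]$. Integrating (9) gives $r_1\le4/(\lambda R)<1$.

Finally, $\|\hat v-\hat z(r_1)\|\le2\|v-z(r_1)\|/\|v\|\le\epsilon/(8s)$, and $\operatorname{Re}P$ is $s$-Lipschitz on the unit ball. Since $\lambda\le1$,
$$\varphi(\hat v)\ge\lambda-\frac\epsilon{32\lambda}-\frac\epsilon8\ge\lambda-\frac\epsilon{4\lambda}>0 .$$
Squaring completes the proof. ∎
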